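\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rk}}

\title{Submodularity on Hypergraphs:\\ Sequences without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular functions model diminishing returns, and in tasks that reward diversity or information the returns eventually become negative. For sets, such non-monotone objectives are well understood. For sequences, a standard model scores an ordering by a submodular function of the directed edges or hyperedges that it induces, and the known guarantees require this function to be monotone.

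In this paper we remove that requirement. Consider any non-negative submodular function on a hypergraph with edges of size at most $r$ and arbitrary degrees. We prove that a uniformly random permutation achieves $1/6$ of the value of the best permutation when $r=2$, $1/24$ when $r=3$, and $0.8/(r+1)!$ for every $r$. Under the Unique Games Conjecture it is NP-hard to beat $1/(r+1)!$. This determines the approximation threshold exactly for $r\le3$, and within a factor of $5/4$ for all $r$. The same inequality reduces constrained sequence problems to set problems. For sequences of length at most $k$ and degree $\Delta$, we also obtain an $\Omega(1/(r\Delta))$-approximation, a guarantee previously known only for monotone functions.
\end{abstract}

\section{Introduction}

\subsection{Preliminaries and Related Work}

A set function $h$ is \textbf{submodular} if $h(Y)+h(Y')\ge h(Y\cup Y')+h(Y\cap Y')$ for all sets $Y$ and $Y'$. It is \textbf{monotone} if $h(Y)\le h(Y')$ whenever $Y\subseteq Y'$. Two results anchor the theory of maximizing non-negative submodular functions. For monotone functions under a cardinality constraint, the greedy algorithm has ratio $1-1/e$~\cite{NWF}. For general functions with no constraint, a random set has ratio $1/4$~\cite{FMV}, and the optimal ratio is $1/2$~\cite{FMV,BFNS}.

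Tschiatschek, Singla and Krause~\cite{TSK} carried the first result over to sequences by placing a monotone submodular function on the edges of a directed acyclic graph. Mitrovic, Feldman, Krause and Karbasi~\cite{MFKK}, whose paper is our starting point, allowed cycles and hyperedges. Their ratio tends to $(1-1/e)/(r\Delta+1)$ as the length bound grows, where $r$ is the edge size and $\Delta$ is the smaller of the maximum in-degree and out-degree. Mitrovic et al.~\cite{Adaptive} removed the factor $1-1/e$. They also showed that, under a cardinality constraint, a constant ratio independent of the graph would refute the exponential time hypothesis.

To our knowledge, the second result has had no counterpart in this model, and no guarantee was known for general non-monotone functions. Tang and Yuan~\cite{TY} treat non-monotone sequences in a different model, which adds up set functions of the prefixes. Submodular functions of satisfied constraints appear in Submodular Max-SAT~\cite{AGR}. The closest work on orderings is by Guruswami et al.~\cite{GHMRC}, who showed that a random ordering is optimal for every \emph{sum} of ordering constraints of bounded size, assuming the Unique Games Conjecture. A proof of that conjecture has recently been announced~\cite{UGT}. We keep it as a stated assumption.

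\subsection{Problem Description}

We use the setup of~\cite{MFKK}. The input is a directed hypergraph $H=(V,E)$ whose edges are distinct, non-empty, non-repeating sequences of at most $r$ vertices, where $r\ge2$. An edge of size one is a \textbf{self-loop}, and $r=2$ is the case of directed graphs. A non-repeating sequence $\sigma$ of vertices \textbf{induces} the set $E(\sigma)$ of edges that are subsequences of $\sigma$. Given oracle access to a submodular function $h\colon2^E\to\mathbb{R}_{\ge0}$, we wish to maximize
\[
f(\sigma)=h(E(\sigma))\enspace.
\]
We do not assume that $h$ is monotone. In the \textbf{ordering problem}, $\sigma$ must be a permutation of $V$. We also consider sequences of any length, and sequences of length at most $k$.

For example, take three courses $x,y,z$. Taking $z$ after $y$ is worth one unit, unless the student has to go back to the introductory course $x$ after $y$. That is, $h(Y)=1$ if $(y,z)\in Y$ and $(y,x)\notin Y$, and $h(Y)=0$ otherwise. This is a directed cut function, so it is submodular, and
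\[
f(x,y,z)=1\enspace,\qquad f(y,z)=1\enspace,\qquad f(y,z,x)=0\enspace.
\]
The example shows the new difficulty. A sequence cannot choose which of its edges to induce, and a single unwanted edge can erase its value. Notice also that exactly one of the six permutations has any value here.

\subsection{Our Contributions}

Throughout the paper we write
\[
\lambda_r=1\ \text{ for } r\le3\enspace,\qquad\lambda_r=4/5\ \text{ for } r\ge4\enspace.
\]
Our main result is that a random permutation has ratio $\lambda_r/(r+1)!$ for the ordering problem, whatever the degrees, and that beating $1/(r+1)!$ is hard. For monotone $h$ the threshold is $1/r!$, by the Lov\'asz bound recalled in Section~\ref{sec:tools} and by~\cite{GHMRC}. Dropping monotonicity therefore costs about as much as adding one vertex to every edge.

We then give two results for constrained problems. The first reduces a sequence problem to a monotone set problem. The second recovers the guarantee of~\cite{MFKK}, up to an absolute constant, without monotonicity.

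Two constant gaps remain around the threshold. One is the factor $5/4$ for $r\ge4$. The other is a factor of at most $e$, which we lose when there are self-loops and the sequence may omit vertices.

\paragraph{Paper Organization.} Section~\ref{sec:theory} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:apps} describes two objectives to which they apply.

\section{Theoretical Results}\label{sec:theory}

\subsection{General Graphs}

On graphs, a random permutation competes even with edge sets that no sequence induces.

\begin{theorem}\label{thm:graphs}
If $H$ is a directed graph without self-loops and $\pi$ is a uniformly random permutation of $V$, then $\Ex[f(\pi)]\ge\frac16\max_{Y\subseteq E}h(Y)$.
\end{theorem}

The proof is short. Each edge is induced when one Gaussian variable is positive, so a classical comparison theorem applies. A hyperedge corresponds to an intersection of several halfspaces, and for it we need a different argument.

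\subsection{Extension to Hypergraphs}

Algorithm~\ref{alg:random} never queries $h$. Its parameter $s$ lets it avoid harmful self-loops.

\begin{algorithm}[h]
\caption{\textsf{Random-Sequence}$(s)$}\label{alg:random}
\DontPrintSemicolon
Let $S$ contain each vertex independently with probability $s$.\;
Let $\pi$ be a uniformly random permutation of $V$.\;
\Return{the restriction $\tau$ of $\pi$ to $S$.}
\end{algorithm}

\begin{theorem}\label{thm:hyper}
Let $\sigma^*$ be any sequence, and let $\tau$ be the output of Algorithm~\ref{alg:random}. Then
\[
\Ex[f(\tau)]\ge s^r\cdot\frac{\lambda_r}{(r+1)!}\cdot f(\sigma^*)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $s=1$, and $\sigma^*$ contains every vertex that has a self-loop;
\item[(ii)] $s=r/(r+1)$, in which case $s^r>1/e$.
\end{itemize}
\end{theorem}

Case (i) covers the ordering problem. It also covers sequences of any length when there are no self-loops. The next theorem applies to both settings.

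\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. For every $r\ge2$ and $\varepsilon>0$, it is NP-hard to achieve the ratio $1/(r+1)!+\varepsilon$, both for permutations and for sequences of any length. This holds even when $H$ has no self-loops and $h$ is an explicit directed cut function.
\end{theorem}

\noindent\textbf{Remarks:} The number $1/(r+1)!$ is the probability that $\pi$ induces $(v_1,\dots,v_r)$ but not $(v_1,w)$. Such pairwise probabilities suffice to analyze cut functions, but they say little about general submodular functions.

To see this, let $d=2t+1$. For $Y\subseteq\mathbb{F}_2^d$, let $\rk(Y)$ be the dimension of the space of restrictions to $Y$ of polynomials of degree at most $t$. The function $\rk(Y)+\rk(\mathbb{F}_2^d\setminus Y)-2^{d-1}$ is non-negative and submodular. It equals $2^{d-1}$ on a Hamming ball of radius $t$, and $\binom{2t}{t}$ on every affine hyperplane. The zero set of a random affine function contains the points pairwise independently with probability $1/2$, yet it earns only an $O(1/\sqrt d)$ fraction of the maximum. Dughmi, Kalayci and Patel~\cite{DKP} use linear matroids to show related failures of pairwise independence.

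\subsection{Constrained Sequences}

Let $\mathcal F$ be a family of vertex sets that is closed under taking subsets, and call a sequence feasible if its vertex set is in $\mathcal F$. The associated \textbf{set problem} is as follows. Given $E'\subseteq E$ and a non-negative monotone submodular function $h'$ on $E'$, maximize $h'(E'[U])$ over $U\in\mathcal F$. Here $E'[U]$ consists of the edges of $E'$ whose vertices all lie in $U$, so order plays no role.

\begin{theorem}\label{thm:reduce}
A polynomial-time $\gamma$-approximation for the set problem yields a randomized polynomial-time algorithm for the best feasible sequence. Its ratio is $\gamma\lambda_r/(r+1)!$ if $H$ has no self-loops, and $(\frac r{r+1})^r$ times this in general.
\end{theorem}

When there is no constraint, $U=V$ solves the set problem exactly. By Theorem~\ref{thm:hard}, no such reduction can therefore retain more than $1/(r+1)!$.

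Under a cardinality constraint, bounded degrees let us avoid the factorial. Let $V(e)$ be the vertex set of an edge $e$. Let $T(e)$ be $V(e)$ without its first vertex, except that $T(e)=V(e)$ for a self-loop. As in~\cite{MFKK}, the in-degree of $v$ is the number of edges with $v\in T(e)$. Out-degrees are the in-degrees of the reversed hypergraph, and $\Delta$ is the smaller of the two maxima.

By reversing all edges and the output if necessary, we may assume that all in-degrees are at most $\Delta$. We discard edges with more than $k$ vertices and replace $r$ by $\min\{r,k\}$. For $Y\subseteq E$, let $\cl(Y)$ be the set of edges that are subsequences of members of $Y$. For $Y\subseteq E'\subseteq E$, define
\[
h_{E'}(Y)=\min\{h(Y')\mid Y\subseteq Y'\subseteq E'\}\enspace.
\]
This standard envelope is non-negative, monotone and submodular~\cite{Fuj}, and it can be evaluated in polynomial time by submodular minimization~\cite{GLS}. Algorithm~\ref{alg:star} combines it with subsampling, a device used for non-monotone set functions in~\cite{FHK}.

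\begin{algorithm}[h]
\caption{\textsf{Star-Greedy}}\label{alg:star}
\DontPrintSemicolon
Let $R$ contain each edge with probability $t=1/(6r\Delta)$, and let $C$ contain each vertex with probability $1/2$, all independently.\;
Let $M$ be the set of edges $e\in R$ that start in $C$ and satisfy $V(e)\cap T(e')=\varnothing$ for all $e'\in R\setminus\{e\}$.\;
Run the greedy algorithm on $h_{\cl(M)}$ to choose $Y\subseteq M$ with $|Y|\le\lfloor k/r\rfloor$.\;
Call the first vertices of the edges of $Y$ \emph{centers}. Keep each center independently with probability $1/2$, and let $\sigma$ list the kept centers in uniformly random order.\;
\For{every $e\in Y$ whose center was kept}{With probability $1/2$, append the other vertices of $e$ to $\sigma$, in order.}
\Return{$\sigma$.}
\end{algorithm}

\begin{theorem}\label{thm:budget}
For sequences of length at most $k$, Algorithm~\ref{alg:star} has an expected approximation ratio of at least $1/(1000\,r\Delta)$.
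\end{theorem}

We have not tried to optimize this constant.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:graphs}}\label{sec:tools}

We begin with tools that are used throughout this section. Lov\'asz~\cite{Lov} showed that if $\varphi$ is submodular and a random set $R$ contains each element $e$ with probability $x_e$, then $\Ex[\varphi(R)]\ge\int_0^1\varphi(\{e\mid x_e\ge\theta\})\,d\theta$. In particular, suppose that $\varphi\ge0$, that $x_e\ge x$ on a set $W$, and that $x_e\le y$ outside $W$. Then
\begin{equation}\label{eq:lovasz}
\Ex[\varphi(R)]\ge(x-y)\,\varphi(W)\enspace.
\end{equation}

Next we separate wanted edges from unwanted ones. For disjoint finite sets $A$ and $B$, call $g\colon2^A\times2^B\to\mathbb{R}_{\ge0}$ \textbf{two-sided} if it is non-decreasing in both arguments and
\begin{equation}\label{eq:two}
g(P,Q)+g(P',Q')\ge g(P\cup P',Q\cap Q')+g(P\cap P',Q\cup Q')\enspace.
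\end{equation}
Think of $P$ as the wanted edges that are present, and of $Q$ as the unwanted edges that are absent.

\begin{observation}\label{obs:g}
If $A\subseteq E$ and $B=E\setminus A$, then $g(P,Q)=\min\{h(Y)\mid P\subseteq Y\subseteq E\setminus Q\}$ is two-sided, and $g(A,B)=h(A)$.
\end{observation}
\begin{proof}
Let $Y$ and $Y'$ be minimizers for $(P,Q)$ and $(P',Q')$. Their union and intersection are feasible for the two terms on the right of~\eqref{eq:two}, so~\eqref{eq:two} follows from the submodularity of $h$. The other claims are immediate.
\end{proof}

We write $g(Z\mid P,Q)$ for $g(P\cup Z,Q)-g(P,Q)$ when $Z\subseteq A$, and for $g(P,Q\cup Z)-g(P,Q)$ when $Z\subseteq B$.

\begin{observation}\label{obs:marg}
Let $g$ be two-sided.
\begin{itemize}
\item[(a)] The marginal value $g(Z\mid P,Q)$ does not decrease when the argument on the side of $Z$ shrinks or the other argument grows.
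\item[(b)] Suppose that $P$ and $Q$ are independent random sets, that each element of $A$ is in $P$ with probability at least $x$, and that each element of $B$ is in $Q$ with probability at least $y$. Then $\Ex[g(P,Q)]\ge xy\cdot g(A,B)$.
\end{itemize}
\end{observation}
\begin{proof}
Let $Z\subseteq A$, $P\subseteq P'$ and $Q\supseteq Q'$. By~\eqref{eq:two} and monotonicity,
\[
g(P\cup Z,Q)+g(P',Q')\ge g(P'\cup Z,Q')+g(P,Q)\enspace.
\]
The case $Z\subseteq B$ is symmetric, which proves (a). For (b), note that $g$ is submodular in each argument, and apply~\eqref{eq:lovasz} to each in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
We use the following form of Slepian's inequality~\cite{MS}. Let $Z$ and $Z'$ be centered Gaussian vectors with unit variances and $\Ex[Z_iZ_j]\le\Ex[Z'_iZ'_j]$ for all $i,j$. Then $\Ex[\varphi(Z)]\ge\Ex[\varphi(Z')]$ for every bounded measurable $\varphi$ that is submodular with respect to coordinatewise maximum and minimum.

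Generate $\pi$ by sorting independent standard Gaussians $\xi_v$. An edge $e=(u,v)$ is induced exactly when $Z_e=(\xi_v-\xi_u)/\sqrt2$ is positive, and distinct edges have covariance at most $1/2$. Let $Z'_e=(\eta_e-\eta_0)/\sqrt2$ for independent standard Gaussians $\eta_0$ and $\eta_e$, so that all covariances equal $1/2$. We apply the inequality to $\varphi(z)=h(\{e\mid z_e>0\})$.

Given $\eta_0$, the events $Z'_e>0$ are independent and share a probability $x$, which is uniform on $[0,1]$. Hence Observations~\ref{obs:g} and~\ref{obs:marg}(b) give, for every $A\subseteq E$,
\[
\Ex[f(\pi)]\ge\int_0^1x(1-x)\,dx\cdot h(A)=\frac{h(A)}6\enspace.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:hyper} and~\ref{thm:reduce}}

Both theorems rest on one inequality, which we state in an abstract setting so that it can be proved by induction. Let $V=\{1,\dots,N\}$ and let $g$ be two-sided. Attach a \emph{word} over $V$ to each element of $A\cup B$, subject to two conditions:
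\begin{itemize}
\item[(W1)] The word of each $a\in A$ is strictly increasing and has length between $2$ and $r$.
\item[(W2)] The word of each $b\in B$ is a pair $(u,v)$ of distinct letters. If $v$ occurs in the word of some element of $A$, then $u<v$.
\end{itemize}
Different elements may have the same word. Let $A_\pi\subseteq A$ and $B_\pi\subseteq B$ consist of the elements whose words are subsequences of $\pi$. Let $P_n$ be the set of elements of $A$ with words of length at most $n$, so that $P_1=\varnothing$ and $P_r=P_{r+1}=A$.

Write $\lambda=\lambda_r$, and define $p_1,\dots,p_r$ and $q_1,\dots,q_r$ through their tail sums
\[
\bar p_n=\sum_{i=n}^rp_i=\frac{\lambda}{(n+1)!}\enspace,\qquad
\bar q_n=\sum_{i=n}^rq_i=\frac1{n!}-\frac{\lambda}{(n+1)!}\qquad(1\le n\le r)\enspace.
\]
Both tail sequences are positive and decreasing, and $\bar p_1+\bar q_1=1$. Thus the $2r$ weights form a probability distribution.

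\begin{lemma}\label{lem:main}
For a uniformly random permutation $\pi$ of $V$,
\[
\Ex[g(A_\pi,B_\pi)]\ \ge\ \Psi:=\sum_{n=1}^r\big[q_n\,g(P_n,\varnothing)+p_n\,g(P_n,B)\big]\enspace.
\]
\end{lemma}

The plan is to reveal the first letter of $\pi$ and show that, on average, this does not decrease $\Psi$. For a letter $v$, define the following sets.
\begin{itemize}
\item $K_v\subseteq A$ holds the elements whose words contain $v$ in a position other than the first.
\item $S_{n,v}\subseteq A$ holds the elements whose words have length $n$ and start with $v$.
\item $F_v\subseteq B$ and $L_v\subseteq B$ hold the elements whose words start and end with $v$, respectively.
\item $P_n^v=(P_n\setminus K_v)\cup S_{n+1,v}$ and $F_{<v}=\bigcup_{u<v}F_u$.
\end{itemize}
An element with a word of length $n$ lies in exactly $n-1$ of the sets $K_v$. For $Z\subseteq A$, let $Z^{=u}$ and $Z^{>u}$ consist of the elements of $Z$ whose \emph{second} letter equals $u$ and exceeds $u$, respectively. Let $X_n=P_n\setminus P_{n-1}$, and set
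\[
\alpha_n=g(X_n\mid P_{n-1},\varnothing)\enspace,\qquad
\rho_n=g(X_n\mid P_{n-1},B)\enspace,\qquad
\beta_n=g(B\mid P_n,\varnothing)\enspace.
\]
These satisfy $\beta_n=\beta_1+\sum_{j=2}^n(\rho_j-\alpha_j)$.

We use the chain bounds of Edmonds~\cite{Edm}. Order $A$ by non-decreasing word length, and let $m_a(Q)=g(\{a\}\mid A_{<a},Q)$, where $A_{<a}$ is the set of predecessors of $a$. This quantity is non-decreasing in $Q$. Its sum over $a\in X_n$ is $\alpha_n$ for $Q=\varnothing$ and $\rho_n$ for $Q=B$. Adding the elements of $Z$ in order and applying Observation~\ref{obs:marg}(a) gives
\begin{align}
g(Z\mid P,Q)&\le\sum_{a\in Z}m_a(Q)&&\text{if $Z\subseteq P_n$ and $P\supseteq P_n\setminus Z$}\enspace,\label{eq:up}\\
g(Z\mid P,Q)&\ge\sum_{a\in Z}m_a(Q)&&\text{if $Z\subseteq X_{n+1}$ and $P\subseteq P_n$}\enspace.\label{eq:low}
\end{align}
Finally, writing $a_1$ for the first letter of the word of $a$, define
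\begin{align*}
\kappa_2&=\rho_2-\sum_{a\in X_2}m_a(B\setminus L_{a_1})\enspace,\\
\kappa_n&=\sum_ug(F_u\mid P_{n-1}\cup X_n^{>u},F_{<u})-\beta_{n-1}\qquad(3\le n\le r+1)\enspace.
\end{align*}
Every $\kappa_n$ is non-negative by Observation~\ref{obs:marg}(a); for $n\ge3$ we also use $\sum_ug(F_u\mid P_{n-1},F_{<u})=\beta_{n-1}$. Note that $\alpha_{r+1}=\rho_{r+1}=\kappa_{r+1}=0$.

The next lemma shows that the $\kappa_n$ appear as losses in the terms of $\Psi$ that involve $B$. The lemma after it recovers them from the other terms.

\begin{lemma}\label{lem:loss}
For every $1\le n\le r$,
\[
\sum_v\big[g(P_n^v,B\setminus L_v)-g(P_n,B)\big]\ \ge\ \rho_{n+1}-\sum_{j=2}^n(j-1)\rho_j-\beta_n-\kappa_{n+1}\enspace.
\]
\end{lemma}
\begin{proof}
For $n=1$, the summand equals
\[
g(S_{2,v}\mid\varnothing,B\setminus L_v)-g(L_v\mid\varnothing,B\setminus L_v)\enspace.
\]
By~\eqref{eq:low}, the first terms add up to at least $\rho_2-\kappa_2$. The sets $L_v$ partition $B$, so by submodularity the second terms add up to at most $\beta_1$.

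For $n\ge2$, the summand equals
\[
g(S_{n+1,v}\mid P_n\setminus K_v,B)-g(P_n\cap K_v\mid P_n\setminus K_v,B)-g(L_v\mid P_n^v,B\setminus L_v)\enspace.
\]
By~\eqref{eq:low}, the first terms add up to at least $\rho_{n+1}$. By~\eqref{eq:up}, the second terms add up to at most $\sum_{j=2}^n(j-1)\rho_j$.

For the third terms, order $B$ by first letter and let $B_{<b}$ be the set of predecessors of $b$. Consider $b\in L_v$ with word $(u,v)$. If $S_{n+1,v}\neq\varnothing$, then $u<v$ by (W2), so (W1) gives $S_{n+1,v}\subseteq X_{n+1}^{>u}$. In either case $P_n^v\subseteq P_n\cup X_{n+1}^{>u}$. Thus, when the elements of $L_v$ are added to $B\setminus L_v$ in order, $b$ contributes at most
\[
g(\{b\}\mid P_n\cup X_{n+1}^{>u},B_{<b})\enspace.
\]
Summing over all $b\in B$ and grouping by the first letter $u$ bounds the third terms by
\[
\sum_ug(F_u\mid P_n\cup X_{n+1}^{>u},F_{<u})=\beta_n+\kappa_{n+1}\enspace.\qedhere
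\]
\end{proof}

\begin{lemma}\label{lem:gain}
For $1\le n\le r$, let
\[
D_n=\sum_u\big[g(P_n\setminus K_u,F_u)-g(P_n,\varnothing)\big]+\sum_{j=2}^n(j-1)\alpha_j\enspace.
\]
Then $D_1\le D_2\le\dots\le D_r$. Moreover, $D_1\ge\beta_1$, $D_2\ge\beta_1+\kappa_2$, and $D_n\ge\beta_1+\kappa_2+\kappa_n$ for $n\ge3$.
\end{lemma}
\begin{proof}
By~\eqref{eq:low} and $m_a(F_u)\ge m_a(\varnothing)$,
\begin{align*}
D_{n+1}-D_n&=\sum_u\big[g(X_{n+1}\setminus K_u\mid P_n\setminus K_u,F_u)-\alpha_{n+1}\big]+n\alpha_{n+1}\\
&\ge-\sum_u\sum_{a\in X_{n+1}\cap K_u}m_a(\varnothing)+n\alpha_{n+1}=0\enspace.
\end{align*}
Since the sets $F_u$ partition $B$, we also have $D_1=\sum_ug(F_u\mid\varnothing,\varnothing)\ge\beta_1$.

Now fix $n\ge2$. We first deal with the words of length two. Let $W_u=P_2\cup(P_n\setminus K_u)$. By~\eqref{eq:up},
\[
g(P_n\setminus K_u,F_u)\ge g(W_u,F_u)-\sum_{a\in P_2\cap K_u}m_a(F_u)\enspace.
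\]
Each $a$ in this sum has the word $(a_1,u)$ with $a_1<u$. By (W2), no element of $B$ has the word $(u,a_1)$, so $F_u\subseteq B\setminus L_{a_1}$. The subtracted terms therefore add up, over all $u$, to at most $\rho_2-\kappa_2$. Since $\beta_2-\rho_2+\alpha_2=\beta_1$, it remains to prove
\begin{equation}\label{eq:goal}
\sum_u\big[g(W_u,F_u)-g(P_n,\varnothing)\big]\ge
\begin{cases}\beta_2&\text{if $n=2$}\enspace,\\
\beta_2+\kappa_n-\sum_{j=3}^n(j-1)\alpha_j&\text{if $n\ge3$}\enspace.\end{cases}
\end{equation}
For $n=2$ we have $W_u=P_2$, and~\eqref{eq:goal} follows from submodularity.

Assume $n\ge3$, and write $X=X_n$ and $Y=P_{n-1}\setminus P_2$. For $0\le u\le N$, define two decreasing chains
\[
C_u=P_2\cup Y^{>u}\cup X^{>u}\enspace,\qquad C'_u=P_{n-1}\cup X^{>u}\enspace.
\]
Both start at $P_n$, and they end at $P_2$ and $P_{n-1}$, respectively. Because words are increasing, $C_u\subseteq W_u$ for $u\ge1$. The summand in~\eqref{eq:goal} is a gain minus a loss:
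\[
g(F_u\mid W_u,\varnothing)-g\big((X\cup Y)\cap K_u\mid W_u,\varnothing\big)\enspace.
\]

To bound the loss, add $Y^{=u}$ first. This contributes at most $y_u:=g(Y^{=u}\mid C_u,\varnothing)$. Apply~\eqref{eq:up} to the remaining elements. As $u$ varies, an element of $X$ occurs among them $n-1$ times, and an element of $Y$ of length $j$ occurs $j-2$ times. Hence
\begin{equation}\label{eq:lossbound}
\sum_ug\big((X\cup Y)\cap K_u\mid W_u,\varnothing\big)\le\sum_uy_u+\sum_{j=3}^n(j-1)\alpha_j-\sum_{j=3}^{n-1}\alpha_j\enspace.
\end{equation}

To bound the gain, telescope the differences $g(C_u,F_{<u}\cup F_u)-g(C_{u-1},F_{<u})$. This gives
\begin{equation}\label{eq:stair}
\sum_ug(F_u\mid C_u,F_{<u})=g(C_N,B)-g(C_0,\varnothing)+\sum_ug(C_{u-1}\setminus C_u\mid C_u,F_{<u})\enspace.
\end{equation}
The same identity holds for the chain $C'_u$, where its left side is $\beta_{n-1}+\kappa_n$. It then simplifies to
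\[
\sum_ug(X^{=u}\mid C'_u,F_{<u})=\kappa_n+\alpha_n\enspace.
\]
Next, $C_{u-1}\setminus C_u=Y^{=u}\cup X^{=u}$ and $C_u\cup Y^{=u}\subseteq C'_u$. Adding $Y^{=u}$ first and using Observation~\ref{obs:marg}(a), we get
\[
g(C_{u-1}\setminus C_u\mid C_u,F_{<u})\ge y_u+g(X^{=u}\mid C'_u,F_{<u})\enspace.
\]
Finally, $g(C_N,B)-g(C_0,\varnothing)=\beta_2-\sum_{j=3}^n\alpha_j$. Substituting these three facts into~\eqref{eq:stair} yields
\[
\sum_ug(F_u\mid W_u,\varnothing)\ \ge\ \sum_ug(F_u\mid C_u,F_{<u})\ \ge\ \beta_2+\kappa_n+\sum_uy_u-\sum_{j=3}^{n-1}\alpha_j\enspace.
\]
Subtracting~\eqref{eq:lossbound} proves~\eqref{eq:goal}.
\end{proof}

We can now carry out the induction.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We use induction on $N$, with $r$ fixed. If $N\le1$, then $A$ and $B$ are empty and equality holds. Otherwise, condition on the first letter of $\pi$ being $v$. The words of $K_v$ and $L_v$ can no longer appear in $\pi$, while those of $S_{2,v}$ and $F_v$ are certain to appear. Remove these four sets, delete $v$ from the remaining words, and replace $g$ by $(P,Q)\mapsto g(P\cup S_{2,v},Q\cup F_v)$.

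The new function is two-sided, (W1) and (W2) still hold, and the rest of $\pi$ is uniform. By induction, the conditional expectation of $g(A_\pi,B_\pi)$ is at least
\[
\Psi_v=\sum_{n=1}^r\big[q_n\,g(P_n^v,F_v)+p_n\,g(P_n^v,B\setminus L_v)\big]\enspace.
\]
It suffices to show that $\sum_v(\Psi_v-\Psi)\ge0$.

By~\eqref{eq:low}, $\sum_vg(S_{n+1,v}\mid P_n\setminus K_v,F_v)\ge\alpha_{n+1}$. Together with the definition of $D_n$ and Lemma~\ref{lem:loss}, this gives
\begin{align*}
\sum_v(\Psi_v-\Psi)\ge{}&\sum_{n=1}^rq_n\Big[\alpha_{n+1}-\sum_{j=2}^n(j-1)\alpha_j+D_n\Big]\\
&+\sum_{n=1}^rp_n\Big[\rho_{n+1}-\sum_{j=2}^nj\rho_j+\sum_{j=2}^n\alpha_j-\beta_1-\kappa_{n+1}\Big]\enspace,
\end{align*}
where we have expanded $\beta_n$. For $2\le j\le r$, the weights satisfy
\[
p_{j-1}=j\bar p_j\enspace,\qquad q_{j-1}=(j-1)\bar q_j-\bar p_j\enspace.
\]
Hence every $\rho_j$ and every $\alpha_j$ cancels. Let $\mu_2=0$, and let $\mu_n=\max\{\kappa_3,\dots,\kappa_n\}$ for $n\ge3$. Lemma~\ref{lem:gain} gives $D_n\ge\beta_1+\kappa_2+\mu_n$ for $n\ge2$, and therefore
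\[
\sum_v(\Psi_v-\Psi)\ge(\bar q_1-\bar p_1)\beta_1+(\bar q_2-p_1)\kappa_2+\sum_{n=3}^r(q_n-p_{n-1})\mu_n\enspace.
\]
The first two coefficients are $1-\lambda$ and $(1-\lambda)/2$, so the first two terms are non-negative. Summation by parts turns the last sum into
\[
\sum_{n=3}^r(\mu_n-\mu_{n-1})\left[\frac{1-\lambda}{n!}-\frac{\lambda}{(n+1)!}+\frac{\lambda}{(r+1)!}\right]\enspace.
\]
For $r=2$ this sum is empty. For $r=3$ and $\lambda=1$, its only bracket is zero. For $\lambda=4/5$, every bracket is non-negative because $(n+1)(1-\lambda)\ge\lambda$ when $n\ge3$. Since $\mu_n$ is non-decreasing, the proof is complete.
\end{proof}

We return to the hypergraph.

\begin{corollary}\label{cor:core}
In both cases of Theorem~\ref{thm:hyper},
\[
\Ex\big[h_{E(\tau)}\big(E(\sigma^*)\cap E(\tau)\big)\big]\ge s^r\cdot\frac{\lambda_r}{(r+1)!}\cdot f(\sigma^*)\enspace.
\]
\end{corollary}
\begin{proof}
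Let $A^*=E(\sigma^*)$ and $B^*=E\setminus A^*$, and let $g$ be the function that Observation~\ref{obs:g} gives for this partition. Let $A$ and $B$ be obtained from $A^*$ and $B^*$ by removing the self-loops. Number the vertices so that those missing from $\sigma^*$ come first, followed by those of $\sigma^*$ in order.

Each $a\in A$ is its own word, which satisfies (W1). An edge $b\in B$ is not a subsequence of $\sigma^*$. It therefore contains vertices $v$ and $u$, with $v$ before $u$ in $b$, such that either one of them is missing from $\sigma^*$ or $u$ precedes $v$ in $\sigma^*$. Give $b$ the word $(u,v)$. If $v$ lies in $\sigma^*$, then $u<v$ in both cases, so (W2) holds. Notice that no edge of $B_\pi$ is induced by $\tau$.

Recall the random set $S$ of Algorithm~\ref{alg:random}. Let $A(S)$ consist of the edges of $A^*$ whose vertices all lie in $S$. Let $B(S)$ consist of the self-loops of $B^*$ whose vertex is outside $S$. For fixed $S$, the function
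\[
g_S(P,Q)=g\big((P\cup(A^*\setminus A))\cap A(S),\ Q\cup B(S)\big)
\]
is two-sided on $2^A\times2^B$. At $(P,Q)=(A_\pi,B_\pi)$, the first argument of $g$ is $A^*\cap E(\tau)$ and the second is disjoint from $E(\tau)$. Hence
\[
h_{E(\tau)}(A^*\cap E(\tau))\ge g_S(A_\pi,B_\pi)\enspace.
\]
Apply Lemma~\ref{lem:main} to $g_S$, keep only the terms with $n=r$, and average over $S$. Since $p_r+q_r=1/r!$, the expectation we want is at least $\frac1{r!}\Ex[g(A(S),Q)]$. Here $Q=B(S)\cup B$ with probability $\lambda_r/(r+1)$, independently of $S$, and $Q=B(S)$ otherwise.

The set $A(S)$ depends only on the vertices of $\sigma^*$, and $B(S)$ depends only on the other vertices. Thus $A(S)$ and $Q$ are independent. Each edge of $A^*$ is in $A(S)$ with probability at least $s^r$. Each edge of $B$ is in $Q$ with probability $\lambda_r/(r+1)$. In case (i), $B^*$ has no self-loops. In case (ii), each self-loop of $B^*$ is in $Q$ with probability $1/(r+1)$. Observation~\ref{obs:marg}(b) finishes the proof.
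\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
For every $Y\subseteq E(\tau)$ we have $f(\tau)=h(E(\tau))\ge h_{E(\tau)}(Y)$. Apply Corollary~\ref{cor:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Draw $\tau$ with $s=1$ if there are no self-loops, and with $s=r/(r+1)$ otherwise. Run the given algorithm on $E'=E(\tau)$ and $h'=h_{E'}$ to obtain $U\in\mathcal F$, and output the restriction of $\tau$ to $U$. This sequence is feasible and induces exactly $E'[U]$, so its value is at least $h'(E'[U])$.

Let $\sigma^*$ be an optimal feasible sequence. Its vertex set is feasible for the set problem, where it has value at least $h'(E(\sigma^*)\cap E')$ because $h'$ is monotone. Now apply Corollary~\ref{cor:core}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the following case of the theorem of Guruswami et al.~\cite{GHMRC}. An instance is a collection of tuples $(w,v_1,\dots,v_r)$ of distinct variables, with non-negative weights that sum to one. A permutation satisfies a tuple if it contains it as a subsequence. Under the Unique Games Conjecture, for every $\delta>0$ it is NP-hard to distinguish instances of optimal value at least $1-\delta$ from instances of optimal value at most $1/(r+1)!+\delta$.

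\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let the variables be the vertices. For each tuple, put the edges $(v_1,\dots,v_r)$ and $(v_1,w)$ into $E$. Let $h(Y)$ be the total weight of the tuples whose first edge is in $Y$ and whose second edge is not. This is a directed cut function on $E$. For a permutation $\sigma$, the value $f(\sigma)$ is exactly the weight of the satisfied tuples.

Shorter sequences do no better. Given $\sigma$, prepend all the missing vertices. If a tuple contributed to $f(\sigma)$, then $v_1,\dots,v_r$ appeared in order, and $w$ either preceded $v_1$ or was missing. In both cases the resulting permutation satisfies the tuple.

Both versions of our problem therefore have the same optimum as the given instance. Taking $\delta$ small enough proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

Let $\sigma^*$ be an optimal sequence of length at most $k$, and let $\ell=\lfloor k/r\rfloor\ge k/(2r)$. We first show that the set $Y$ chosen by Algorithm~\ref{alg:star} is valuable, and then that the output retains a constant fraction of this value.

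\begin{lemma}\label{lem:select}
$\Ex[h(\cl(Y))]\ge\frac{1-1/e}{72\,r\Delta}\cdot f(\sigma^*)$.
\end{lemma}
\begin{proof}
Let $A=E(\sigma^*)$ and $B=E\setminus A$, and let $g$ be as in Observation~\ref{obs:g}. The degree bound gives $|A|\le\Delta k$. Fix any order on $A$, and let $m_a(Q)=g(\{a\}\mid A_{<a},Q)$ as before.

Call an edge $b$ \emph{exposed} if it is the self-loop of a vertex of $C$, or if it is a subsequence of some $e\in R$ and its last vertex lies in $T(e)$. Every edge of $\cl(M)$ is exposed. Let $Q$ be the set of edges of $B$ that are not exposed. An edge is exposed with probability at most $1/2+\Delta t\le2/3$, so Observation~\ref{obs:marg}(b) gives $\Ex[g(A,Q)]\ge f(\sigma^*)/3$.

Let $P=A\cap M$ if $|A\cap R|\le\ell$, and let $P=\varnothing$ otherwise. Then $P\subseteq M$, $|P|\le\ell$, and
\[
h_{\cl(M)}(P)\ge g(P,Q)\ge g(\varnothing,Q)+\sum_{a\in P}m_a(Q)\enspace.
\]
Fix $a\in A$, with first vertex $a_1$. Let $\mathcal G$ be the event that no other edge $e'\in R$ has $V(a)\cap T(e')\neq\varnothing$, and that fewer than $\ell$ other edges of $A$ lie in $R$. Then $a\in P$ exactly when $a\in R$, $a_1\in C$ and $\mathcal G$ holds. By the union bound and Markov's inequality,
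\[
\Pr[\mathcal G]\ge1-tr\Delta-t\Delta k/\ell\ge1/2\enspace.
\]
Every edge that is a subsequence of $a$ belongs to $A$. Hence $Q$ does not depend on whether $a\in R$ or $a_1\in C$, and neither does $\mathcal G$. Both $m_a(Q)$ and the indicator of $\mathcal G$ are non-increasing functions of the remaining independent choices. By Harris's inequality~\cite{Har}, two such functions are non-negatively correlated, so
\[
\Ex[\mathbf 1_{a\in P}\cdot m_a(Q)]\ge\frac t4\,\Ex[m_a(Q)]\enspace.
\]
Summing over $a$ and using $g(\varnothing,Q)\ge0$, we obtain
\[
\Ex[h_{\cl(M)}(P)]\ge\frac t4\,\Ex[g(A,Q)]\ge\frac{f(\sigma^*)}{72\,r\Delta}\enspace.
\]
Finally, $h(\cl(Y))\ge h_{\cl(M)}(Y)\ge(1-1/e)\,h_{\cl(M)}(P)$ by the greedy guarantee~\cite{NWF}.
\end{proof}

\begin{lemma}\label{lem:realize}
Given $Y$, the output $\sigma$ is a non-repeating sequence of length at most $k$, and $\Ex[f(\sigma)]\ge h(\cl(Y))/8$.
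\end{lemma}
\begin{proof}
Call the set of non-first vertices of an edge of $Y$ its \emph{petal}. By the definition of $M$, the petals are pairwise disjoint and contain no centers. Thus $\sigma$ does not repeat, and its length is at most $r\ell\le k$.

Every edge of $\cl(Y)$ is induced with probability at least $1/4$. Now let $b\notin\cl(Y)$ be an edge that is induced with positive probability. We cannot have $V(b)\subseteq V(e)$ for any $e\in Y$, because the vertices of $e$ only ever appear in the order of $e$. This leaves three cases.
\begin{itemize}
\item If $b$ meets two petals, it needs both petals and at least one center to be chosen.
\item If $b$ meets exactly one petal, it needs that petal, its center, and a different center to be chosen.
\item If $b$ meets no petal, it needs two centers to be chosen and listed in a prescribed order.
\end{itemize}
In each case $b$ is induced with probability at most $1/8$. The lemma follows from~\eqref{eq:lovasz}.
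\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Lemmas~\ref{lem:select} and~\ref{lem:realize} give the ratio $(1-1/e)/(576\,r\Delta)\ge1/(1000\,r\Delta)$.
\end{proof}

\section{Applications}\label{sec:apps}

We report no experiments. The two examples below adapt applications from~\cite{MFKK} to objectives that the earlier guarantees do not cover.

\subsection{Movie Recommendation}

Mitrovic et al.~\cite{MFKK} score viewing patterns with a probabilistic coverage function. To discourage repetitive patterns, one can add the cut term $\sum_{e\in Y,\,e'\notin Y}w(e,e')$ for a non-negative similarity measure $w$. The sum is non-negative and submodular, but in general it is not monotone. Theorem~\ref{thm:budget} gives a list of at most $k$ movies with the same dependence on $r$ and $\Delta$ as before.

\subsection{Course Sequence Design}

Suppose that a platform fixes an order for all of its courses and wants to learn as much as possible about the effects of order. Attach a discrete random outcome to each ordered pair and triple of courses, which is observed if that pattern is induced. The mutual information between the observed and the unobserved outcomes is non-negative and submodular, and it vanishes on both $\varnothing$ and $E$. The hypergraph is complete, so bounds in terms of $\Delta$ deteriorate as the catalogue grows. Theorem~\ref{thm:hyper} gives the ratio $1/24$ for a catalogue of any size.

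\section{Conclusion}

Monotonicity is not needed for approximating submodular functions of sequences. A random permutation is optimal for the ordering problem on graphs and on hypergraphs with edges of size at most three, and it is within $5/4$ of optimal for every edge size, assuming the Unique Games Conjecture. Under a cardinality constraint, the $\Omega(1/(r\Delta))$ guarantee for monotone functions also survives.

We conjecture that Theorem~\ref{thm:hyper} holds with $\lambda_r=1$ for all $r$. Our proof loses only because Lemma~\ref{lem:gain} recovers the largest of $\kappa_3,\dots,\kappa_n$ rather than their sum. The exact threshold for sequences of any length with self-loops also remains open.

\end{document}
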